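# How many payoff proportional equilibria can a game have?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A learning model predicts behavior through its rest points, so their number matters. In Peng's model [1], the rest points are the payoff proportional equilibria (PPE), and a two-person game with positive payoffs has exactly one. We show that for $n$-person positive games with two actions each, the largest number of regular PPE is $\Theta(n!)$. It is at most $n!-1$, it is at least $n!/203$ for large $n$, and it equals $5$ for three players. For large $n$, more than $n!/3^n$ PPE of a single game can each attract the learning process from an open set of initial propensities. For any fixed number of actions, we find the largest number of regular PPE up to a factor $e^{o(n)}$, and of stable PPE up to a factor $e^{O(n)}$.

## 2 Introduction

The largest number of regular totally mixed Nash equilibria of a game was found by McKelvey and McLennan [2]. For $n$ players with two actions each, it is the number of derangements of $n$ objects. Their construction relies on the fact that indifference equations can have arbitrary coefficients.

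Peng [1] studied a different equilibrium, in which each action is played with probability proportional to its expected payoff. He obtained uniqueness for two-person positive games from the Perron–Frobenius theorem, and existence for $n$ players from Brouwer's theorem. We ask how many such equilibria $n$ players can have, and how many of them learning can select. The difficulty is that positivity prescribes the sign of every coefficient of every equation. With two players, these signs leave a single positive solution, whatever the number of actions.

After rescaling, the PPE of a positive game are the Nash equilibria of a positive unit-sphere game of Tang and Zhang [3]. Earlier work on these equations mainly gives sufficient conditions for uniqueness [3, 4, 5]. There is a positive three-person example with several solutions in [4], and a degenerate nonnegative example with a continuum in [3]. Independent copies of a small example give exponentially many regular PPE, and we know of no better earlier lower bound. Related counts treat complex singular vectors of tensors [6], real eigenvectors of symmetric tensors [7], and equilibria of a single population under selection and transmission [8]. They give no lower bound for our problem beyond the exponential one.

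We prove that, with two actions, positivity costs at most a constant factor against the bound $n!$ for isolated complex solutions. The main tool is a splitting lemma, which trades sign conditions on two equations for a sign condition on one. We also construct factorially many stable PPE. By comparison, under the replicator dynamics only strict Nash equilibria are asymptotically stable [9], and a two-action game has at most $2^{n-1}$ of those.

Section 3 describes the model. Section 4 counts the equilibria of two-action games, and Section 5 settles the three-person case. Section 6 counts the stable limits of learning. Section 7 gives extensions, and the conclusion follows.

## 3 Learning Model

### 3.1 Definition

**3.1.1** *A game has $n\ge2$ players, each with the $m=d+1\ge 2$ actions $0,1,\dots,d$. It is positive if all payoffs are positive.*

**3.1.2** *For a mixed profile $x$, let $x_{ik}$ be the probability that player $i$ plays $k$. Let $U_{ik}(x)$ be the expected payoff of that action against $x_{-i}$. The proportional response is*

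$$F_{ik}(x)=\frac{U_{ik}(x)}{\sum_l U_{il}(x)}.$$

*A payoff proportional equilibrium (PPE) is a fixed point of $F$.*

### 3.2 Learning model

The process of [1] starts from arbitrary propensities $x(0)$ and updates them by

$$x(t)=\frac{t\,x(t-1)+F(x(t-1))}{t+1},\qquad t=1,2,\dots$$

Every PPE of a positive game is totally mixed. We therefore work with

$$z_{ik}=\log\frac{x_{ik}}{x_{i0}},\qquad \Phi_{ik}(z)=\log\frac{U_{ik}(x)}{U_{i0}(x)},\qquad 1\le k\le d.$$

The PPE are the zeros of the vector field $\Phi(z)-z$. A zero of a vector field is *nonsingular* if the Jacobian there is invertible. It is a *sink* if all eigenvalues of the Jacobian have negative real part.

### 3.3 Comments

(1) The map $\Phi$ is also defined for a nonnegative game in which every action has some positive payoff. Any finite set of nonsingular zeros, or of sinks, survives when a small constant is added to all payoffs. We may therefore use such games in constructions, and each lower bound below holds on a nonempty open set of positive games.

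(2) Call a function of $x_{-i}$ *multiaffine* if it is affine in each opponent's strategy. Every nonnegative multiaffine function is an expected payoff $U_{ik}$, the payoffs being its values at pure profiles. A product of multiaffine functions of disjoint sets of players is multiaffine.

(3) A *dummy* is a player with constant payoff $1$ who affects nobody. Adding one does not change the number of nonsingular zeros or of sinks.

## 4 Number of Equilibria

**Definition 4.1** *A PPE is regular if it is a nonsingular zero of $\Phi(z)-z$, and stable if it is a sink. Let $N(n,m)$ and $S(n,m)$ be the largest numbers of regular and of stable PPE in a positive $n$-person game with $m$ actions each.*

**Theorem 1**

1. $S(n,m)\le N(n,m)\le \mathcal B(n,m):=(dn)!/(d!)^n$.
2. *$N(n,m)$ is odd. In particular, $N(n,2)\le n!-1$.*

**Proof:** (1) Consider the $dn$ multilinear equations $x_{ik}U_{i0}-x_{i0}U_{ik}=0$ on $(\mathbb{CP}^d)^n$. At a totally mixed profile, the left side equals $x_{ik}U_{i0}(1-e^{\Phi_{ik}-z_{ik}})$. So a regular PPE is a nonsingular, hence isolated, complex solution. By the multihomogeneous Bézout theorem [10], the number of isolated solutions is at most the coefficient of $\prod_i\lambda_i^d$ in $(\sum_i\lambda_i)^{dn}$. This coefficient is $\mathcal B(n,m)$.

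(2) Take a game with $N(n,m)$ regular PPE. Multiplying the payoffs of action $k\geq 1$ of player $i$ by $e^{b_{ik}}$ adds the vector $b$ to $\Phi$. By Sard's theorem, there are arbitrarily small $b$ for which all PPE are regular. The new game has at least $N(n,m)$ of them, and hence exactly that many. Since $\Phi$ is bounded, the map $z\mapsto z-\Phi(z)-b$ is proper of degree one. Its number of zeros is therefore odd. □

For the rest of this section, $m=2$. Put $y_i=x_{i1}/x_{i0}=e^{z_i}$, and write $y^B=\prod_{j\in B}y_j$.

**Definition 4.2** *Let $\emptyset\ne B\subseteq[n]$. A $B$-polynomial is a polynomial $y^BQ-P$, where $P$ and $Q$ are real multiaffine polynomials in the variables outside $B$. It is admissible if all $2^{n-|B|}$ coefficients of each of $P$ and $Q$ are positive.*

**Lemma 1** *If $f_i$ is an admissible $\{i\}$-polynomial for each $i$, then the nonsingular positive solutions of $f_1=\dots=f_n=0$ are the regular PPE of a positive game.*

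**Proof:** Dividing $U_{i1}$ and $U_{i0}$ by $\prod_{j\ne i}x_{j0}$ gives multiaffine polynomials $P_i$ and $Q_i$ in $y_{-i}$. Their coefficients are exactly the payoffs of player $i$, so they can be prescribed. Finally, $y_iQ_i-P_i=P_i(e^{z_i-\Phi_i}-1)$. □

**Lemma 2 (Splitting)** *Suppose a system of $n$ equations has at least $K$ nonsingular positive solutions. Suppose one equation is an admissible $B$-polynomial $h$, and another is an arbitrary $B$-polynomial $g$. Let $B=C\sqcup D$ with $C,D$ nonempty. Then $h$ and $g$ can be replaced by an admissible $C$-polynomial and an admissible $D$-polynomial, keeping at least $K$ nonsingular positive solutions.*

**Proof:** For small $\varepsilon>0$, the $B$-polynomial $h+\varepsilon g$ is admissible. Fix such an $\varepsilon$ and replace $g$ by $h+\varepsilon g$. This changes neither the solutions nor their nonsingularity.

Writing $h=y^C(y^DQ)-P$ shows that $h$ is a $C$-polynomial whose two parts have nonnegative coefficients. Hence $h$ is a limit of admissible $C$-polynomials. Likewise, $h+\varepsilon g$ is a limit of admissible $D$-polynomials. By the implicit function theorem, sufficiently close approximations keep $K$ nonsingular positive solutions. □

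**Theorem 2** *As $n\to\infty$,*

$$N(n,2)\ge\Big(\frac{81}{16384}-o(1)\Big)\,n!.$$

*In particular, $n!/203\le N(n,2)\le n!-1$ for all large $n$.*

**Proof:** Let $n\geq 10$. Split $[n]$ into two sets $A_1,A_2$ whose sizes differ by at most one. Keep splitting in this way until only singletons remain. Let $\mathcal T$ consist of the sets of this binary tree other than $[n]$ and the singletons. Then $|\mathcal T|=n-2$, and a set $B$ of depth $\ell$ satisfies

$$|B|-1\le\lceil n/2^\ell\rceil-1\le (n-1)2^{-\ell}.\tag{1}$$

Consider the $n$ polynomials

$$
\begin{aligned}
h_r&=(y^{A_r}-1)\prod_{j\notin A_r}(1+y_j), && r=1,2,\\
g_B&=(y^B-c_B)\prod_{j\notin B}(y_j-c_{Bj}), && B\in\mathcal T,
\end{aligned}\tag{2}
$$

where the constants $c_B,c_{Bj}$ are distinct primes. The use of factored equations to reach a matching problem follows [2].

Each $h_r$ is an admissible $A_r$-polynomial, and each $g_B$ is a $B$-polynomial. Apply Lemma 2 to $h_r$ and $g_{A_r}$, obtaining admissible polynomials for the two children of $A_r$. Continue down the tree, using $g_B$ at each $B\in\mathcal T$. The process ends with an admissible $\{i\}$-polynomial for each $i$. By Lemma 1, it suffices to count the nonsingular positive solutions of (2).

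Each equation $e$ has a set $B(e)$, namely $B(h_r)=A_r$ and $B(g_B)=B$. Say that $e$ is *above* $g_B$ if $e\ne g_B$ and $B(e)\supseteq B$. This is a strict partial order, and two distinct equations whose sets meet are comparable. Call a bijection $\pi$ from the equations to $[n]$ *good* if

- (a) $\pi(h_r)\in A_r$ for $r=1,2$;
- (b) whenever $e$ is above $g_B$, the elements $\pi(e)$ and $\pi(g_B)$ do not both lie in $B$.

**Lemma 3** *System (2) has at least as many nonsingular positive solutions as there are good bijections.*

**Proof:** Given a good $\pi$, call $e$ *inner* if $\pi(e)\in B(e)$, and *outer* otherwise. By (a), both $h_r$ are inner. From an inner equation choose its first factor. From an outer equation $g_B$ choose the factor $y_j-c_{Bj}$ with $j=\pi(g_B)$. Setting the chosen factors to zero gives a linear system in $z$.

Each outer equation $e$ fixes $z_{\pi(e)}$. Now let $e\neq e'$ be inner, and suppose that $z_{\pi(e')}$ occurs in the linear equation of $e$. Then $\pi(e')\in B(e)\cap B(e')$, so $e$ and $e'$ are comparable. Condition (b) rules out that $e'$ is above $e$. Hence the inner equations are triangular in their own variables, with ones on the diagonal.

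The linear system therefore has a unique solution, and each $y_j$ is a product of integer powers of the primes in the chosen factors. By unique factorization, no other factor of (2) vanishes there. The gradient of each polynomial is thus a nonzero multiple of the gradient of its chosen factor, so the solution is nonsingular.

The solution determines the chosen factors, and hence determines the outer equations and their images under $\pi$. On the inner equations, $\pi$ is the only perfect matching supported by a triangular matrix. So the solution determines $\pi$. □

It remains to bound the probability that a uniformly random bijection is good. Call $h_1,h_2$ and the six $g_B$ of depth $1$ or $2$ the *top* equations. Let $\mathcal E$ be the event that (a) holds and that $\pi(g_B)\notin B$ for all six top $g_B$. Then

$$\Pr(\mathcal E)\to\Big(\frac12\Big)^2\Big(\frac12\Big)^2\Big(\frac34\Big)^4=\frac{81}{4096}.$$

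Fix values of $\pi$ on the top equations that satisfy $\mathcal E$. The rest of $\pi$ is a uniform bijection onto $n-8$ elements. In any violation of (b), the set $B$ has depth $\ell\ge3$, and $e$ is either some $h_r$ or an equation of depth between $3$ and $\ell-1$.

At each depth, at most one set contains $\pi(h_r)$. By (1), violations of the first kind have total probability at most

$$2\sum_{\ell\ge3}2^{-\ell}\,\frac{n-1}{n-8}=\frac12+o(1).$$

The sets of depth $\ell$ are disjoint, so by (1) the sum of $|B|(|B|-1)$ over them is at most $n(n-1)2^{-\ell}$. Violations of the second kind therefore have total probability at most

$$\sum_{\ell\ge3}(\ell-3)\,2^{-\ell}\,\frac{n(n-1)}{(n-8)(n-9)}=\frac14+o(1).$$

Thus $\pi$ is good with probability at least $\frac{81}{4096}\cdot\frac14-o(1)$. □

## 5 A Three-Person Example

The bound $n!-1$ is attained for two players, and also for three.

**Proposition** $N(3,2)=5$.

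**Proof:** Consider the following nonnegative game.

| Profile | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| Player 1 | 0 | 0 | 1 | 0 | 1 | 1 | 0 | 0 |
| Player 2 | 0 | 0 | 0 | 6 | 2 | 1 | 0 | 0 |
| Player 3 | 3 | 0 | 0 | 1 | 0 | 1 | 0 | 0 |

Its totally mixed PPE are the positive solutions of

$$y_1y_2=1+y_3,\qquad y_1y_2(2+y_3)=6y_3,\qquad y_1+y_2=3y_3.$$

The first two equations give $(y_3-1)(y_3-2)=0$. The solutions are

$$(1,2,1),\quad(2,1,1),\quad(3+\sqrt6,\,3-\sqrt6,\,2),\quad(3-\sqrt6,\,3+\sqrt6,\,2).$$

They are nonsingular, because the roots for $y_3$ are simple and $(y_1y_2,\,y_1+y_2)$ are local coordinates where $y_1\ne y_2$. By Comment (1), $N(3,2)\ge4$. By Theorem 1, $N(3,2)$ is odd and at most $5$. □

## 6 Convergence Point

We first record, by the standard Lyapunov argument, that learning can select any stable PPE.

**Theorem 3** *If $x^*$ is a stable PPE of a positive game, then the learning process converges to $x^*$ from every $x(0)$ in some neighborhood of $x^*$.*

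**Proof:** On the tangent space, $DF(x^*)-I$ is similar to $D\Phi-I$. Lyapunov's theorem gives an inner product and constants $c,L>0$ such that, on a small ball around $x^*$,

$$\langle F(x)-x,\,x-x^*\rangle\le-c|x-x^*|^2,\qquad |F(x)-x|\le L|x-x^*|.$$

If $t\ge L^2/c$ and $x(t-1)$ lies in the ball, then

$$|x(t)-x^*|^2\le\Big(1-\frac c{t+1}\Big)|x(t-1)-x^*|^2.$$

The process then stays in the ball and converges to $x^*$. The finitely many earlier steps are continuous and fix $x^*$, so they map a neighborhood of $x^*$ into the ball. □

**Theorem 4**

1. *For $n\ge4$ and $p=\lfloor n/2\rfloor$, we have $S(n,2)\ge (p!)^2/2^{p-1}$. This exceeds $n!/3^n$ for large $n$.*
2. *For every fixed $m\geq2$, we have $\log S(n,m)=(m-1)\log n!+O(n)$.*

For example, some 12-person game with $4096$ pure profiles has at least $16200$ stable PPE.

The proof needs three lemmas. The first is the scaling argument of Fisher and Fuller [11].

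**Lemma 4** *Let $M$ be a real $\nu\times\nu$ matrix with nonzero leading principal minors $\Delta_1,\dots,\Delta_\nu$. Put $\Delta_0=1$ and $\sigma_r=-\operatorname{sign}(\Delta_r/\Delta_{r-1})$. For small $\rho>0$, the matrix $\operatorname{diag}(\sigma_1\rho,\dots,\sigma_\nu\rho^\nu)M$ has $\nu$ distinct negative eigenvalues.*

**Proof:** The sum of its principal minors of order $s$ is $\rho^{s(s+1)/2}(\sigma_1\cdots\sigma_s\Delta_s+O(\rho))$. Substitute $\lambda=\rho^r\mu$ in the characteristic polynomial and divide by the lowest power of $\rho$. As $\rho\to0$, the result tends to $\pm\mu^{\nu-r}(\Delta_{r-1}\mu-\sigma_r\Delta_r)$. Its nonzero root is simple, so there is a real eigenvalue $-\rho^r(|\Delta_r/\Delta_{r-1}|+o(1))$ for each $r$. □

**Lemma 5** *Let $E:\mathbb R^\nu\to\mathbb R^\nu$ be smooth with $K$ nonsingular zeros. There are a matrix $L$ and a number $\kappa>0$ such that the field*

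$$X(z,w)=\big(LE(w)-\kappa z,\;E(z)-\kappa w\big)$$

*has at least $K^2/2^\nu$ sinks.*

**Proof:** For each of the $K^2$ pairs $(z,w)$ of these zeros, $DE(w)DE(z)$ is invertible. For a generic matrix $C$, all the matrices $C\,DE(w)DE(z)$ have nonzero leading principal minors. At least $K^2/2^\nu$ pairs share the same sign vector $\sigma$ in Lemma 4. Put $L=\operatorname{diag}(\sigma_r\rho^r)\,C$ with $\rho$ small.

At $\kappa=0$, these pairs are nonsingular zeros of $X$. They persist for small $\kappa>0$, and at the perturbed zeros $L\,DE(w)DE(z)$ still has distinct negative eigenvalues. Now

$$DX+\kappa I=\begin{pmatrix}0&L\,DE(w)\\ DE(z)&0\end{pmatrix}.$$

The square of this matrix has only negative eigenvalues. So every eigenvalue of $DX$ has real part $-\kappa$. □

We next realize such a field in a game between two teams. Suppose that a team of $p$ players has $d$ partitions into groups of size $q\geq2$, and that groups from different partitions share at most one player. Put

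$$H=\Big\{z\in\mathbb R^{p\times d}:\ \sum_{j\in G}z_{jk}=0\text{ for every }k\text{ and every group }G\text{ of partition }k\Big\}.$$

**Lemma 6** *Let $\beta,\gamma:\mathbb R^{p\times d}\to H$ be affine in each player's block of $d$ coordinates, and let $\kappa>0$. If the field*

$$X(z,w)=(\beta(w)-\kappa z,\;\gamma(z)-\kappa w)$$

*on $H\times H$ has at least $K$ sinks, then $S(2p,m)\ge K$.*

**Proof:** Take two copies of the team, with log-odds $z$ and $w$. The quantities $\xi_{jk}=m(x_{jk}-x_{j0})$ are linear in $x_j$. As functions of the log-odds, they satisfy $\xi(z)=z+O(|z|^2)$. Let $\Pi$ be the orthogonal projection onto $H$, and define

$$b(w)=\delta\,\beta(\xi(w)/\delta),\qquad \tilde b(z)=\delta\,\gamma(\xi(z)/\delta),$$

$$X_\delta(z,w)=\big(b(w)-\kappa\Pi\sinh z,\;\tilde b(z)-\kappa\Pi\sinh w\big),$$

where $\sinh$ acts coordinatewise. As $\delta\to0$, we have $\delta^{-1}X_\delta(\delta z,\delta w)\to X(z,w)$ in $C^1$ on compact subsets of $H\times H$. Fix $\delta>0$ such that $X_\delta$ has at least $K$ sinks on $H\times H$. Both $b$ and $\tilde b$ are multiaffine in the players' mixed strategies, and hence bounded.

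For a player $i$ of the first team, let $G_{il}$ be her group in partition $l$, with $i$ removed. Put

$$a_{il}=\prod_{j\in G_{il}}x_{j0},\qquad a'_{il}=\prod_{j\in G_{il}}x_{jl},\qquad s_{il}=\log\frac{a'_{il}}{a_{il}}=\sum_{j\in G_{il}}z_{jl}.$$

For small $\varepsilon>0$ and $\eta=\varepsilon\kappa/2$, define

$$U_{i0}=\prod_{l=1}^d(a'_{il}+\eta a_{il}),\qquad U_{ik}=(1+\varepsilon b_{ik}(w))\,(a_{ik}+\eta a'_{ik})\prod_{l\ne k}(a'_{il}+\eta a_{il}).$$

The factors involve disjoint sets of players, so Comment (2) applies. Treat the second team in the same way, using $\tilde b$. For the first team we obtain

$$
\begin{aligned}
\Phi_{ik}-z_{ik}&=-(z_{ik}+s_{ik})+\log(1+\varepsilon b_{ik})+\log\frac{1+\eta e^{s_{ik}}}{1+\eta e^{-s_{ik}}}\\
&=-(z_{ik}+s_{ik})+\varepsilon\,(b_{ik}+\kappa\sinh s_{ik})+O(\varepsilon^2).
\end{aligned}
$$

Here $z+s=q(I-\Pi)z$, so $s=-z$ on $H$.

Decompose $(z,w)$ into $u\in(H\times H)^\perp$ and $v\in H\times H$. The field of the game takes the form

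$$\big(-qu+\varepsilon Y_1(u,v,\varepsilon),\;\varepsilon Y_2(u,v,\varepsilon)\big),$$

where $Y_1,Y_2$ are smooth and $Y_2(0,v,0)=X_\delta(v)$.

Let $v_0$ be a sink of $X_\delta$, with Jacobian $J$. At $\varepsilon=0$, the system $-qu+\varepsilon Y_1=0$, $Y_2=0$ has the nonsingular solution $(0,v_0)$. This solution continues to a PPE for small $\varepsilon>0$, at which the Jacobian of the field is

$$\begin{pmatrix}-qI+O(\varepsilon)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon(J+o(1))\end{pmatrix}.$$

Choose a positive definite $W$ with $WJ+J^{\mathsf T}W=-I$. Along the linearized flow, the derivative of $|u|^2+v^{\mathsf T}Wv$ is at most

$$-q|u|^2+O(\varepsilon)|u||v|-\tfrac\varepsilon2|v|^2.$$

This is negative definite for small $\varepsilon$, so the PPE is stable. Distinct sinks give distinct PPE, and Comment (1) makes the game positive. □

**Proof of Theorem 4:** Identify $H$ with $\mathbb R^\nu$, where $\nu=\dim H$. Suppose that $E:\mathbb R^{p\times d}\to\mathbb R^\nu$ is affine in each player's block, and that $E|_H$ has $K$ nonsingular zeros. Lemmas 5 and 6 then give $S(2p,m)\ge K^2/2^\nu$. Any further players are dummies.

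(1) Take a single group, so that $H=\{z:\sum_j z_j=0\}$ and $\nu=p-1$. Fix $a\in H$ with distinct coordinates. Let

$$E(z)=\big(e_r(z)-e_r(a)\big)_{r=2}^p,$$

where $e_r$ is the $r$th elementary symmetric polynomial. The zeros on $H$ are the $p!$ permutations of $a$. They are nonsingular, because the Jacobian determinant of $(e_1,\dots,e_p)$ is the Vandermonde determinant up to sign. This proves the bound. It is at least $n!/(n\,8^{n/2})$, which exceeds $n!/3^n$ for large $n$.

(2) Let $q=\lceil\log n\rceil$, and let $p$ be the largest multiple of $q^d$ that is at most $n/2$. Arrange the team as disjoint copies of the grid $[q]^d$. Partition $k$ consists of the lines in direction $k$.

For each $k$, omit one coordinate $z_{jk}$ from each group of partition $k$. This leaves $p'=p-p/q$ coordinates for each $k$, and together they form a coordinate system on $H$. For each $k$, let $E$ contain the $p'$ elementary symmetric polynomials of these $p'$ coordinates, minus their values at $(1,\dots,p')$. Then $K=(p'!)^d$ and $\nu=dp'$. Since $p'=n/2-O(n/\log n)$,

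$$S(n,m)\ge\big((p'!)^2/2^{p'}\big)^d\geq(n!)^d\,e^{-O(n)}.$$

In the other direction, $\mathcal B(n,m)=\prod_{j=1}^n\binom{dj}d\le e^{dn}(n!)^d$. □

## 7 Some Extensions

### 7.1 More Actions

Lemma 2 is specific to two actions. A different construction comes close to the Bézout bound uniformly in the number of actions.

**Theorem 5** *There is an absolute constant $C$ such that, for all $n\ge27$ and $m\ge2$,*

$$N(n,m)\ge\mathcal B(n,m)\,\exp\big(-C(m-1)\,n^{2/3}\log n\big).$$

*In particular, $N(n,m)=\mathcal B(n,m)^{1-O(n^{-1/3})}$ uniformly in $m$.*

**Proof:** Put $q=\lfloor n^{1/3}\rfloor\geq3$. Form $R=\lfloor n/q^2\rfloor\ge3$ blocks, each a $q\times q$ array of players. The remaining players are dummies, and we leave them out of the notation.

Write $j\sim i$ if $j$ is in the block of $i$ but in a different row and a different column. Let $(Az)_{ik}=\sum_{j\sim i}z_{jk}$. For each block and each $k$, this is the symmetric matrix $(\mathbf 1\mathbf 1^{\mathsf T}-I)\otimes(\mathbf 1\mathbf 1^{\mathsf T}-I)$, with eigenvalues $(q-1)^2$, $-(q-1)$ and $1$. Hence $V=\ker(A-I)$ consists of those $z$ whose arrays all have zero row and column sums.

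Call a player *active* if she is outside the last row and the last column of her block. There are $\nu=R(q-1)^2$ active players. Any values of their coordinates extend uniquely to an element of $V$.

We now use the product construction of [2]. For each pair $e=(i,k)$ with $i$ active and $1\le k\le d$, choose an affine function $\ell_e$ on the simplex. We require that any $d$ of these functions have independent linear parts and an interior common zero at which no other one vanishes. A generic hyperplane arrangement, shrunk toward the barycenter, has this property. Put

$$b_e(x)=\prod_j\ell_e(x_j),$$

where $j$ runs over the active players outside the block of $i$. Put $b_{ik}=0$ if $i$ is inactive or $k=0$. For small $\varepsilon>0$, Comment (2) gives a game with

$$U_{ik}=(1+\varepsilon b_{ik})\prod_{j\sim i}x_{jk}\qquad(0\le k\le d).$$

For this game,

$$\Phi(z)-z=(A-I)z+\log(1+\varepsilon b).$$

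Assign each $e=(i,k)$ to an active player outside the block of $i$, so that every active player receives exactly $d$ pairs. Let each active $j$ play the common zero of the functions assigned to her. Exactly one factor of each $b_e$ then vanishes. Thus we obtain a nonsingular solution of $b=0$ in the active coordinates, and different assignments give different solutions. The extension of such a solution to $V$ is a PPE.

To see that it is regular, suppose that $(A-I)\zeta+\varepsilon\,Db\,\zeta=0$. By the symmetry of $A$, the vector $Db\,\zeta$ is orthogonal to $V$. It is supported on the active coordinates, and some element of $V$ agrees with it there. Hence $Db\,\zeta=0$. It follows that $\zeta\in V$ and that the active coordinates of $\zeta$ vanish. So $\zeta=0$.

The number of assignments is $\operatorname{per}(M)/(d!)^\nu$, where $M$ is a zero-one matrix of order $d\nu$ whose row and column sums all equal $d\nu(1-1/R)$. The Egorychev–Falikman theorem [12] states that a doubly stochastic matrix of order $r$ has permanent at least $r!/r^r$. Using also Comments (1) and (3), we get

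$$N(n,m)\ge\mathcal B(\nu,m)\,(1-1/R)^{d\nu}\ge\mathcal B(\nu,m)\,4^{-dq^2}.$$

Finally,

$$\frac{\mathcal B(n,m)}{\mathcal B(\nu,m)}=\prod_{j=\nu+1}^n\binom{dj}d\le(en)^{d(n-\nu)},\qquad n-\nu\le q^2+\frac{2n}q=O(n^{2/3}).$$

This proves the inequality. The last statement follows from Theorem 1 and $\mathcal B(n,m)\ge(n!)^d$. □

### 7.2 A Free Exponent

Peng also proposes reinforcing each action in proportion to $E[u^\alpha]$. For every $\alpha>0$, the map $u\mapsto u^\alpha$ is a bijection of the set of positive games. All our counts therefore hold unchanged for that rule.

## 8 Conclusion

Positive payoffs give two players a unique PPE. For $n$ players with two actions, they allow a constant fraction of the Bézout bound $n!$, and the learning process can have factorially many stable limits.

We have not found the exact value of $N(n,2)$ for $n\ge4$, or the exponential factor in $S(n,2)$. Our games use payoffs of very different sizes, and we give no lower bound on the sizes of the basins. The constructions also give the players different payoffs, so they do not determine the largest number of PPE in games of identical interest.

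## Reference

[1] B. Peng. "A new method of learning." Manuscript, 2017.

[2] R. D. McKelvey and A. McLennan. "The maximal number of regular totally mixed Nash equilibria." Journal of Economic Theory 72 (1997): 411–425.

[3] P. Tang and H. Zhang. "Unit-sphere games." arXiv:1509.05480.

[4] S. Friedland, S. Gaubert and L. Han. "Perron–Frobenius theorem for nonnegative multilinear forms and extensions." Linear Algebra and its Applications 438 (2013): 738–749.

[5] A. Gautier and F. Tudisco. "The contractivity of cone-preserving multilinear mappings." arXiv:1808.04180.

[6] S. Friedland and G. Ottaviani. "The number of singular vector tuples and uniqueness of best rank-one approximation of tensors." Foundations of Computational Mathematics 14 (2014): 1209–1242.

[7] K. Kozhasov. "On fully real eigenconfigurations of tensors." arXiv:1707.04005.

[8] L. Altenberg. "Proof of the Feldman–Karlin conjecture on the maximum number of equilibria in an evolutionary system." arXiv:0910.1892.

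[9] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras. "No-regret learning and mixed Nash equilibria: They do not mix." NeurIPS, 2020.

[10] A. Morgan and A. Sommese. "A homotopy for solving general polynomial systems that respects m-homogeneous structures." Applied Mathematics and Computation 24 (1987): 101–113.

[11] M. E. Fisher and A. T. Fuller. "On the stabilization of matrices and the convergence of linear iterative processes." Proceedings of the Cambridge Philosophical Society 54 (1958): 417–425.

[12] G. P. Egorychev. "The solution of van der Waerden's problem for permanents." Advances in Mathematics 42 (1981): 299–305. Proved independently by D. I. Falikman, Matematicheskie Zametki 29 (1981): 931–938.
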